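# Strongest Stationarity Conditions with Guaranteed Existence for Minimax Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimax bilevel problem, the maximizing player is confined to the graph of a lower-level solution map. Hu, Wang, Dai and Tong introduced a hierarchy of stationarity conditions for such problems. The graph is nonconvex and global solutions need not be stationary, so these conditions may have no solution. We ask for the strongest condition that always has one, and we answer this question for polyhedral lower-level constraints. Firstly, we attach an integer index to the multipliers and obtain, for every prime $p$, a refinement of C-stationarity called $p$-stationarity. Secondly, we prove that $p$-stationary points exist for strongly convex, convex quadratic and linear lower levels, without any constraint qualification. Thirdly, we prove the converse: a stationarity rule satisfying three elementary axioms guarantees existence only if it is implied by $p$-stationarity for some prime $p$. Consequently, C-stationarity is the strongest such rule when the active lower-level constraints are linearly independent. For general polytopes, and already for products of $\ell_1$-balls, there is no strongest rule: there is exactly one unimprovable rule for each prime.

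## 1. Introduction

We study the minimax bilevel problem

$$
\min_{x\in X}\ \max_{y\in Y,\ \lambda\in\Lambda}\ f(x,y,\lambda)\qquad\text{s.t.}\quad y\in\operatorname*{argmin}_{z\in Y}g(z,\lambda),\tag{1.1}
$$

where $X$ and $\Lambda$ are convex and compact, $Y$ is a polytope, and $g(\cdot,\lambda)$ is convex. No convexity or concavity is required of $f$. Hu, Wang, Dai and Tong [9] proposed this model, with emphasis on objectives $f=\bar f(x,y)+\lambda^T(Ax+By-c)$.

### 1.1. Background

In [9], the lower level is replaced by its KKT system, and the minimax-S-, B-, M-, C- and W-stationary conditions are defined. They are derived at local minimax points. However, local minimax points need not exist, and a global minimax point need not be stationary [12]. The fixed-point argument that gives stationary points over convex sets [11] does not apply to the feasible set of (1.1). This leads to the following question.

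> What is the strongest stationarity condition that is guaranteed to have a solution in (1.1)?

We do not restrict the answer to the five named conditions.

### 1.2. Related works

**Complementarity constraints.** The classical hierarchy for minimization is developed in [18, 21], and conditions sharper than M-stationarity appear in [5, 6]. Under a linear independence condition, Jongen, Rückmann and Shikhman [13] showed that C-stationary points govern the topology of sublevel sets. Bai, Zeng and Zhang [1] proved that limits of approximate stationary points of a gap-function reformulation are C-stationary under Mangasarian–Fromovitz-type conditions. In minimization, a global minimizer solves every necessary condition, so existence is not a separate issue.

**Games with a lower level.** Multi-leader–follower games may have no equilibrium [17]. When the follower's response is unique, Hori, Tsuyuguchi and Fukuda [8] obtain Clarke-stationary equilibria of the reduced game by smoothing. We know of no earlier characterization of the conditions for which existence holds.

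**Generalized derivatives and indices.** Ioffe [10] proved that the approximate subdifferential is the smallest one with a standard calculus. Vichery [20] defined a homological subdifferential lying between it and Clarke's. Our index follows the idea of the local multiplicities of Banchoff [2] and Kashiwara [14], and Lemma 3.1 is a Poincaré–Hopf count of that kind. The role of the greatest common divisor in Lemma 4.2 was suggested by Thomason's classification of dense triangulated subcategories [19]. The proof does not use that theorem.

### 1.3. Contributions

Firstly, for each prime $p$ we define $p$-stationarity. It lies between the limiting normal cone condition and C-stationarity (Proposition 2.6).

Secondly, we show that $p$-stationary points exist (Theorem 3.2). The lower level may have many solutions and many multipliers. In contrast, M-stationary points can be absent even when $x,y,\lambda$ are scalars (Example 2.3).

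Thirdly, and this is the main result, every rule that guarantees existence contains the $p$-stationarity rule for some prime $p$ (Theorem 4.4). The proof constructs a problem whose only multipliers come from a prescribed finite list with coprime indices.

Finally, all these rules equal C-stationarity under linear independence (Corollary 4.5). On $\ell_1$-balls they are pairwise incomparable (Corollary 4.6).

### 1.4. Organization

Section 2 introduces the rules and the index. Section 3 proves existence, and Section 4 proves the converse. Section 5 gives two applications, and Section 6 concludes. Auxiliary proofs are in the appendices.

### 1.5. Notations

Smooth means $C^\infty$. We write $N_Z$ for the normal cone of a convex set $Z$, $\Pi_Z$ for the projection onto $Z$, $\operatorname{ri}Z$ for its relative interior, and $\operatorname{lin}Z$ for the span of $Z-Z$. The Clarke Jacobian is denoted by $\partial$. In every dimension, $\beta$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on the unit ball and is supported in the open ball of radius $2$.

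We use the degree at $0$ of upper semicontinuous maps with nonempty compact convex values [3]. It extends the Brouwer degree and is additive, homotopy invariant and multiplicative on Cartesian products. The *degree of an isolated critical point* is the local degree of the gradient. In dimension zero the degree is $1$.

## 2. Problem properties and optimality conditions

**Assumption 2.1.** The sets $X,\Lambda$ are nonempty, convex and compact. The set $Y=\{y\in\mathbb R^n:Gy\le\bar b\}$ is a nonempty polytope, and $G_i$ denotes the $i$th row of $G$. Moreover, $f\in C^1$, $g\in C^2$, and one of the following holds:

- (a) $\nabla^2_{yy}g$ is positive definite on $Y\times\Lambda$;
- (b) $g$ is a polynomial of degree at most two that is convex in $y$, and $\Lambda$ is a polytope.

We say that $Y$ satisfies LICQ if the active rows of $G$ are linearly independent at every point of $Y$.

Put $\Pi=\Pi_Y$ and $\nu(u)=u-\Pi u$. The map $u\mapsto(\Pi u,\nu(u))$ is a homeomorphism of $\mathbb R^n$ onto $\operatorname{gph}N_Y$. Let $F(u)$ be the smallest face of $Y$ containing $\Pi u$, and let $E(u)$ be the smallest face of $N_Y(\Pi u)$ containing $\nu(u)$. The *cell* of $u$ is $\operatorname{ri}F(u)+\operatorname{ri}E(u)$. Its direction space is the orthogonal sum

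$$L(u)=\operatorname{lin}F(u)\oplus\operatorname{lin}E(u),$$

and we write $l=l_F+l_E$ for $l\in L(u)$.

We use the following standard facts about polyhedral projections; see [4, Chapter 4].

- The closed cells form a finite polyhedral subdivision of $\mathbb R^n$, and $\Pi$ is affine on each of them.
- Near $u$, the cells are cones with apex $u$ that are invariant under translation by $L(u)$.
- For $v$ near $u$, we have $F(u)\subset F(v)$, $E(u)\subset E(v)$ and $\partial\Pi(v)\subset\partial\Pi(u)$.
- The set $\partial\Pi(u)$ depends only on the cell of $u$. Each $M\in\partial\Pi(u)$ is symmetric and satisfies $Ml=l_F$ for $l\in L(u)$.

For $w,\eta\in\mathbb R^n$, define a piecewise affine function and its Clarke gradient by

$$
\psi_{w,\eta}(u)=\langle\eta,\Pi u\rangle-\langle w,\nu(u)\rangle,\qquad D(u,w,\eta)=\{M(w+\eta)-w:M\in\partial\Pi(u)\}.
$$

Then

$$
\langle d,l\rangle=\langle\eta,l_F\rangle-\langle w,l_E\rangle\qquad\text{for all }d\in D(u,w,\eta),\ l\in L(u).\tag{2.1}
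$$

Call the triple $(u,w,\eta)$ *weak* if $\eta\perp\operatorname{lin}F(u)$ and $w\perp E(u)$. Equivalently, $\psi_{w,\eta}$ is constant on the cell of $u$. By (2.1), a triple with $0\in D(u,w,\eta)$ is weak.

### 2.1. Stationarity rules

At a feasible point of (1.1), put $u=y-\nabla_yg(y,\lambda)$, so that $\Pi u=y$. The multiplier conditions of [9] share the system

$$
-\nabla_xf\in N_X(x),\qquad \nabla_yf=\nabla^2_{yy}g\,w+\eta,\qquad \nabla_\lambda f-\nabla^2_{\lambda y}g\,w\in N_\Lambda(\lambda).\tag{2.2}
$$

Here the upper-level multipliers are absorbed in the normal cones. The conditions differ in the triples $(u,w,\eta)$ that they admit.

**Definition 2.2.** Let $\mathcal P$ be a class of polytopes closed under Cartesian products. A *rule* $\Sigma$ on $\mathcal P$ assigns to each $Y\in\mathcal P$ a set $\Sigma_Y$ of triples such that:

- **(R1)** $\Sigma_Y$ is closed and invariant under positive scaling of $(w,\eta)$;
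- **(R2)** every triple in $\Sigma_Y$ is weak, and has $w=0$ if $w+\eta=0$;
- **(R3)** $\Sigma_{Y_1\times Y_2}\subset\Sigma_{Y_1}\times\Sigma_{Y_2}$.

A feasible point is *$\Sigma$-stationary* if (2.2) holds with some $(u,w,\eta)\in\Sigma_Y$. The rule is *total* if every problem satisfying Assumption 2.1 with $Y\in\mathcal P$ has a $\Sigma$-stationary point.

Smaller rules are stronger conditions. The second part of (R2) says that when $\nabla^2_{yy}g=I$ and $\nabla_yf=0$, the lower level contributes no multiplier. Axiom (R3) says that independent constraint blocks each obey the rule.

Let $\Sigma^C$ consist of the triples for which

$$
w\perp E(u),\qquad \eta=\sum_{i\text{ active at }\Pi u}\xi_iG_i,\qquad \xi_i\langle G_i,w\rangle\ge0\ \text{ for all active } i\tag{2.3}
$$

for some $\xi$. If $\mu$ is any lower-level multiplier, then the face $E(u)$ contains every $G_i$ with $\mu_i>0$. Hence (2.2)–(2.3) give the minimax-C-stationarity of [9] for all lower-level multipliers simultaneously. In the notation of [9], $\mu^h=w$, $\mu^y=\xi$, $\mu^m=Gw$ and $\mu^c=0$.

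The fiber of $\Sigma^C$ over $u$ is a finite union of polyhedral cones and contains the fibers over nearby points. Thus $\Sigma^C$ is closed. Its triples satisfy $\langle w,\eta\rangle\ge0$, and (2.3) splits over products, so $\Sigma^C$ is a rule.

M-stationarity requires more at each active constraint with zero lower-level multiplier: $\xi_i$ and $\langle G_i,w\rangle$ must both be positive, or one of them must vanish. This is too much to guarantee.

**Example 2.3.** Let $X=\Lambda=[-1,1]$, $Y=[0,2]$, and

$$f=y-\tfrac14x^2+\lambda\left(x-\tfrac12\right),\qquad g=\tfrac12z^2-\lambda z.$$

Then $y=\max\{\lambda,0\}$, and (2.2) reads

$$\tfrac x2-\lambda\in N_X(x),\qquad w+\eta=1,\qquad x-\tfrac12+w\in N_\Lambda(\lambda).$$

If $\lambda>0$, a weak triple has $w=1$, so $x=-\frac12$ or $\lambda=1$. The first case forces $\lambda=-\frac14$, a contradiction. The second forces $x=-1$, which violates the last inclusion. The case $\lambda<0$ is symmetric, with $w=0$.

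If $\lambda=0$, then $x\in\{0,\pm1\}$, and the constraint $-y\le0$ has $(\xi_i,\langle G_i,w\rangle)=(-\frac12-x,\ x-\frac12)$. Thus the origin is the only C-stationary point, and there is no M- or S-stationary point.

### 2.2. The index of a multiplier

A weak triple $(u,w,\eta)$ is *nondegenerate* if $(v,w,\eta)$ is not weak for any $v$ near $u$ outside the cell of $u$. Put $L=L(u)$. For such a triple and small $h\in L^\perp$, the set $D(u+h,w,\eta)$ lies in $L^\perp$ by (2.1), and it does not contain $0$ if $h\ne0$.

**Definition 2.4.** The *index* $m(u,w,\eta)$ of a nondegenerate triple is the local degree at $h=0$ of the map $h\mapsto D(u+h,w,\eta)$ on $L^\perp$.

**Definition 2.5 (Minimax-$p$-stationary condition).** For a prime $p$, let $\Sigma^p_Y$ be the closure of the set of nondegenerate triples whose index is not divisible by $p$. A feasible point is *$p$-stationary* if (2.2) holds with a triple in $\Sigma^p_Y$.

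Let $\Sigma^{\lim}$ consist of the triples for which $(\eta,-w)$ is a limiting normal to $\operatorname{gph}N_Y$ at $(\Pi u,\nu(u))$. This is the coderivative form of M-stationarity.

**Proposition 2.6.** *Let $p$ be a prime.*

1. *$\Sigma^p_Y$ is a finite union of sets $\bar\sigma\times K$, where $\sigma$ is a cell and $K$ is a convex polyhedral cone of pairs that are weak on $\sigma$. A nondegenerate triple lies in $\Sigma^p_Y$ if and only if $p\nmid m$.*
2. *$\Sigma^{\lim}\subset\Sigma^p\subset\Sigma^C$, and $\Sigma^p$ is a rule.*
3. *If $Y$ satisfies LICQ, then $\Sigma^p_Y=\Sigma^C_Y$.*

**Proposition 2.7.** *For every $k\ge1$, the unit $\ell_1$-ball in $\mathbb R^{k+2}$ has a nondegenerate triple with $|m|=k$.*

Both propositions are proved in Appendix A. The conditions are therefore ordered as follows:

$$
\text{coderivative M-stationary}\ \Longrightarrow\ p\text{-stationary}\ \Longrightarrow\ \text{C-stationary}\ \Longrightarrow\ \text{W-stationary}.
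$$

## 3. Existence of stationary points

**Lemma 3.1.** *Let $O\subset\mathbb R^k\times\mathbb R^n$ be open and bounded, and let $e:\bar O\to\mathbb R^k$ and $w,\eta:\bar O\to\mathbb R^n$ be continuous. Suppose that*

$$\Phi(s,u)=\{e(s,u)\}\times D(u,w(s,u),\eta(s,u))$$

*has no zero on $\partial O$ and that $p\nmid\deg(\Phi,O)$. Then at some point of $\bar O$ we have $e=0$ and $(u,w,\eta)\in\Sigma^p_Y$.*

*Proof.* See Appendix B. ∎

**Theorem 3.2.** *Under Assumption 2.1, problem (1.1) has a $p$-stationary point for every prime $p$. In particular, it has a point that is C-stationary for all of its lower-level multipliers.*

*Proof.* Fix $\epsilon\in(0,1)$. For unconstrained $(x,\lambda,u)$, evaluate the derivatives of $f$ and $g$ at $(\Pi_Xx,\Pi u,\Pi_\Lambda\lambda)$. Write $H=\nabla^2_{yy}g$ and $C=\nabla^2_{\lambda y}g$, and set

$$
w=\epsilon^{-2}\big(\nabla_yg+\nu(u)\big),\qquad \eta=\nabla_yf-(H+\epsilon I)w,
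$$

$$
e=\big(x-\Pi_X(x-\nabla_xf),\ \ \lambda-\Pi_\Lambda(\lambda+\nabla_\lambda f-Cw)\big).
$$

The map $e-(x,\lambda)$ is bounded. Since $\nu(u)\in E(u)$, formula (2.1) gives

$$\langle d,\nu(u)\rangle=-\epsilon^{-2}\langle\nabla_yg+\nu(u),\nu(u)\rangle\qquad\text{for }d\in D(u,w,\eta).$$

For large $\|u\|$, this number and $\langle-u,\nu(u)\rangle$ are both negative. Hence on a large ball $\Phi$ is linearly homotopic to $(x,\lambda,-u)$ and has degree $\pm1$.

Lemma 3.1 gives $(x_\epsilon,\lambda_\epsilon,u_\epsilon)$ with $e=0$ and $(u_\epsilon,w_\epsilon,\eta_\epsilon)\in\Sigma^p_Y$. Put $y_\epsilon=\Pi u_\epsilon$. The equation $e=0$ says that $x_\epsilon\in X$, $\lambda_\epsilon\in\Lambda$, and the two inclusions in (2.2) hold. Since $\langle w_\epsilon,\eta_\epsilon\rangle\ge0$,

$$
\langle w_\epsilon,Hw_\epsilon\rangle+\epsilon\|w_\epsilon\|^2\le\langle\nabla_yf,w_\epsilon\rangle.\tag{3.1}
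$$

Thus $\epsilon w_\epsilon$ is bounded, and $\nabla_yg+\nu(u_\epsilon)=\epsilon^2w_\epsilon\to0$. Along a sequence $\epsilon\to0$, the points converge to some $(\bar x,\bar\lambda,\bar u)$. With $\bar y=\Pi\bar u$, we have $\bar u=\bar y-\nabla_yg(\bar y,\bar\lambda)$, so the limit is feasible.

In case (a), inequality (3.1) bounds $w_\epsilon$, and we pass to the limit in the closed set $\Sigma^p_Y$.

In case (b), $H$ and $C$ are constant. Pass to a subsequence along which:

- the triples lie in one piece $\bar\sigma\times K$ of Proposition 2.6;
- $\lambda_\epsilon$ lies in the relative interior of one face of $\Lambda$, with normal cone $N$;
- $\epsilon w_\epsilon$ converges to a vector $d$.

By (3.1), $Hd=0$. The inclusion for $\lambda$ gives $-Cd\in N$, so $Cd\perp\lambda_\epsilon-\bar\lambda$. Weakness on $\sigma$ gives $d\perp\nu(v)$ for every $v\in\bar\sigma$. Therefore $d$ is orthogonal to each term on the right side of

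$$
\epsilon^2w_\epsilon=H(y_\epsilon-\bar y)+C^T(\lambda_\epsilon-\bar\lambda)+\nu(u_\epsilon)-\nu(\bar u).
$$

It follows that $\langle d,\epsilon w_\epsilon\rangle=0$, and hence $d=0$.

The vectors $(\nabla_yf-\epsilon w_\epsilon,\nabla_\lambda f)$ lie in the cone

$$\{(Hw+\eta,\ Cw+v):(w,\eta)\in K,\ v\in N\}.$$

This cone is polyhedral, hence closed, so it contains $(\nabla_yf,\nabla_\lambda f)(\bar x,\bar y,\bar\lambda)$. Since $N\subset N_\Lambda(\bar\lambda)$ and $\{\bar u\}\times K\subset\Sigma^p_Y$, the limit is $p$-stationary. ∎

**Remark 3.3.** Convexity of $g$ alone is not enough. For $g=z^4$, $Y=[-1,1]$ and $f=y$, no weak triple satisfies (2.2).

## 4. Classification of the total rules

The converse needs two lemmas. The first exchanges a nondegenerate triple for a smooth critical point, in such a way that the exchange can be undone in an arbitrarily small neighborhood.

**Lemma 4.1.** *Let $(u,w,\eta)$ be nondegenerate with index $m$. Put $L=L(u)$ and $\psi(h)=\psi_{w,\eta}(u+h)-\psi_{w,\eta}(u)$ for $h\in L^\perp$. On a ball about $0$ in $L^\perp$ there is a smooth function $\varphi$ whose only critical point is $0$, of degree $m$, with the following property. For every small $r>0$ there are smooth functions $a_r,b_r$, supported in $\{\|h\|\le r\}$, such that:*

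1. *at each $h\ne0$, the function $\varphi+a_r+b_r\psi$ has a nonzero derivative along some vector in $L(u+h)\cap L^\perp$;*
2. *near $0$, $a_r=-\varphi$ and $b_r$ is a positive constant;*
3. *$a_r+b_r\psi\to0$ uniformly as $r\to0$.*

The second lemma says that divisibility is the only obstruction to building a function from prescribed critical points.

**Lemma 4.2.** *Let $\varphi_1,\dots,\varphi_J$ be smooth germs with isolated critical points at the origin, whose degrees have greatest common divisor $1$. Then there is a smooth function $\Xi$ on some $\mathbb R^N$ that equals a nondegenerate indefinite quadratic form outside a compact set and has finitely many critical points, each of which is the origin of a chart $(h,s)$ in which*

$$
\Xi=c\,\varphi_j(h)+\theta(s)\tag{4.1}
$$

*for some $j$, some $c>0$ and some smooth $\theta$.*

Both lemmas are proved in Appendix C. Call (1.1) a *projection problem* if $X$ and $\Lambda$ are boxes, $f$ is smooth, and $g=\frac12\|z-U(\lambda)\|^2$ with $U$ smooth.

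**Theorem 4.3.** *Let $\Sigma$ be a rule on $\mathcal P$. Let $T_1,\dots,T_J$ be nondegenerate triples of polytopes $Y_1,\dots,Y_J\in\mathcal P$ whose indices have greatest common divisor $1$. Then there are finitely many distinct points $\lambda^k$, labels $j(k)$, and a projection problem with $Y=\prod_kY_{j(k)}$, having the following property. In every solution of (2.2) with a triple in $\Sigma_Y$, we have $\lambda=\lambda^k$ for some $k$, and the $k$th block of the triple is $T_{j(k)}$ up to positive scaling of $(w,\eta)$.*

*Proof.* **Construction.** Apply Lemma 4.1 to each $T_j$, and apply Lemma 4.2 to the resulting germs. Let $\lambda^k$ be the critical points of $\Xi$. Choose disjoint small charts (4.1) around them, each a product of two balls. After a linear change of variables,

$$\Xi=\tfrac12\|\lambda_+\|^2-\tfrac12\|\lambda_-\|^2$$

outside a cube $(-R,R)^N$ containing the charts.

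In chart $k$ we drop the subscripts and write $T_{j(k)}=(u,w,\eta)$. The only critical point of $\theta$ is $s=0$. Let $\omega(s)$ be a smooth cutoff, compactly supported in its ball and equal to $1$ near $0$. Shrinking the charts beforehand, choose a smooth map $U_k$ on $\mathbb R^N$ that equals $u+h$ on chart $k$. Set $U=(U_k)_k$ and

$$
f_0(y,\lambda)=\Xi(\lambda)+\sum_kc\,\omega(s)\Big[a_r(h)+b_r(h)\big(\langle w+\eta,y_k-\Pi u\rangle-\langle w,h\rangle\big)\Big],
$$

where each summand is extended by zero outside its chart. At a feasible point in chart $k$, we have $y_k=\Pi(u+h)$, so the bracket equals $a_r+b_r\psi$. By Lemma 4.1(3), we can fix $r$ so small that

$$
c\,|a_r+b_r\psi|\,\|\nabla\omega\|<\|\nabla\theta\|\qquad\text{wherever }\nabla\omega\ne0.\tag{4.2}
$$

Finally, with $N_+$ the dimension of $\lambda_+$, put

$$
f=f_0-\tfrac\kappa2\|\lambda_+-x\|^2,\qquad X=[-2R,2R]^{N_+},\qquad\Lambda=[-3R,3R]^N.
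$$

Consider a solution of (2.2) with $(U(\lambda),\hat w,\hat\eta)\in\Sigma_Y$, and put $\Gamma=\nabla_\lambda f_0+U'(\lambda)^T\hat w$. The system becomes

$$
x-\lambda_+\in N_X(x),\qquad\hat w+\hat\eta=\nabla_yf_0,\qquad\Gamma+\kappa(x-\lambda_+,0)\in N_\Lambda(\lambda).\tag{4.3}
$$

By (R1), (R2) and compactness of $U(\Lambda)$, the norm $\|\hat w\|$ is at most a constant times $\|\hat w+\hat\eta\|$. Thus $\|\Gamma\|\le C_0$, where $C_0$ does not depend on $\kappa$. Fix $\kappa>C_0/R$.

By (R2) and (R3), $\hat w_k=0$ unless $\lambda$ is in chart $k$. In particular, $\Gamma=\nabla\Xi$ outside the charts.

**The boundary plays no role.** Suppose $x_i>\lambda_i$ for a coordinate of $\lambda_+$. Then $x_i=2R$, and (4.3) gives

$$\Gamma_i+\kappa(2R-\lambda_i)\le0.$$

If $\lambda_i\le R$, this contradicts the choice of $\kappa$. If $\lambda_i>R$, it contradicts $\Gamma_i=\lambda_i>0$. The case $x_i<\lambda_i$ is symmetric, so $x=\lambda_+$. A coordinate of $\lambda_-$ cannot equal $\pm3R$, because there $\Gamma_i=-\lambda_i$ points inward. Hence $\lambda\in\operatorname{int}\Lambda$ and $\Gamma=0$. It follows that $\lambda$ lies in some chart $k$.

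**Identification of the multiplier.** In this chart, the $s$-component of $\Gamma=0$ is

$$\nabla\theta+c(a_r+b_r\psi)\nabla\omega=0.$$

By (4.2), $s=0$. Consequently $\hat w_k+\hat\eta_k=c\,b_r(h)(w+\eta)$. The triple $(u+h,\hat w_k,\hat\eta_k)$ is weak, so

$$
\langle\hat w_k,l\rangle=\langle\hat w_k+\hat\eta_k,l_F\rangle=c\,b_r(h)\langle w+\eta,l_F\rangle\qquad\text{for }l\in L(u+h).\tag{4.4}
$$

Here $l_F$ is the derivative of $\Pi$ along $l$. Therefore the component of $\Gamma$ along any $l\in L(u+h)\cap L(u)^\perp$ is $c$ times the derivative of $\varphi+a_r+b_r\psi$ along $l$. Lemma 4.1(1) forces $h=0$, that is, $\lambda=\lambda^k$.

Put $c'=c\,b_r(0)>0$. By Lemma 4.1(2), the $h$-component of $\Gamma=0$ says that $\hat w_k-c'w$ is orthogonal to $L(u)^\perp$. By (4.4) and the weakness of $(u,w,\eta)$, it is also orthogonal to $L(u)$. Hence $(\hat w_k,\hat\eta_k)=c'(w,\eta)$. ∎

**Theorem 4.4.** *For a rule $\Sigma$ on $\mathcal P$, the following are equivalent:*

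1. *$\Sigma$ is total;*
2. *every projection problem with $Y\in\mathcal P$ has a $\Sigma$-stationary point;*
3. *there is a prime $p$ such that $\Sigma^p_Y\subset\Sigma_Y$ for all $Y\in\mathcal P$.*

*Proof.* Theorem 3.2 gives (3)⇒(1), and (1)⇒(2) is immediate.

Suppose (3) fails. Since $\Sigma$ is closed, for every prime $p$ it omits a nondegenerate triple whose index is not divisible by $p$. The indices of the omitted nondegenerate triples therefore generate the ideal $\mathbb Z$, and finitely many of them have greatest common divisor $1$. Apply Theorem 4.3 to these triples. By (R1) and (R3), a $\Sigma$-stationary point of the resulting problem would put one of them in $\Sigma$. Thus (2) fails. ∎

**Corollary 4.5.** *If every polytope in $\mathcal P$ satisfies LICQ, then a rule is total if and only if it contains $\Sigma^C$.*

*Proof.* Combine Theorem 4.4 with Proposition 2.6(3). ∎

**Corollary 4.6.** *Suppose $\mathcal P$ contains the unit $\ell_1$-balls of all dimensions. Then the minimal total rules are exactly $\Sigma^2,\Sigma^3,\Sigma^5,\dots$. They are pairwise incomparable, and each is strictly smaller than $\Sigma^C$. For any primes $p\ne p'$, there is a projection problem in which no point is both $p$-stationary and $p'$-stationary.*

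*Proof.* Proposition 2.7 gives triples $T_1,T_2$ with indices $\pm p$ and $\pm p'$. By Proposition 2.6(1),

$$T_1\in\Sigma^{p'}\setminus\Sigma^p,\qquad T_2\in\Sigma^p\setminus\Sigma^{p'}.$$

Together with Theorem 4.4 and Proposition 2.6(2), this proves all but the last assertion.

For the last one, apply Theorem 4.3 to $\Sigma^C$, $T_1$ and $T_2$. Every C-stationary point has $\lambda=\lambda^k$ for a unique $k$. It is not $p$-stationary if $j(k)=1$, and it is not $p'$-stationary if $j(k)=2$. ∎

**Remark 4.7.** If $\mathcal P$ contains all boxes, the results of this section also hold within the special form $\bar f(x,y)+\lambda^T(Ax+By-c)$ of [9]. Append a lower-level variable $y_0$ in a box containing $\Lambda$ in its interior. Add $\frac12\|y_0-\lambda\|^2$ to $g$, and replace $\lambda$ by $y_0$ in $f$. Weakness gives $\eta_0=0$, so $w_0=\nabla_{y_0}f$, and (4.3) is unchanged. The new objective has the special form with $A$, $B$ and $c$ equal to zero.

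## 5. Applications

We apply the results to two models considered in [9].

### 5.1. Market clearing

The microgrid minimizes $(\lambda+c_2)^Tz$ over a polytope. If prices are restricted to a polytope, Assumption 2.1(b) holds. Theorem 3.2 then gives a $p$-stationary point for every $C^1$ operating cost, convex or not. Redundant constraints and ties in the microgrid's dispatch are allowed.

### 5.2. Adversarial training

Suppose the attack loss satisfies Assumption 2.1. With one $\ell_\infty$-budget per sample, $Y$ is a box, and C-stationarity is the strongest total rule for such sets. With one $\ell_1$-budget per sample, $Y$ is a product of $\ell_1$-balls. For these sets C-stationarity can be strengthened without losing existence, but the strengthenings for two different primes cannot always be imposed together.

## 6. Conclusions

For polyhedral lower-level constraints, a stationarity rule guarantees existence in (1.1) exactly when it contains the $p$-stationarity rule for some prime $p$. Under LICQ this singles out C-stationarity. In general it gives one unimprovable rule per prime. The existence proof is topological and provides no complexity bound. Curved or $\lambda$-dependent lower-level feasible sets are not covered.

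## Appendix A. Proofs of the results in Section 2

**Lemma A.1.** *Let $(u,w,\eta)$ be nondegenerate, and let $B$ be a small ball about $0$ in $L(u)^\perp$. For small $t>0$, the index equals the Brouwer degree on $B$ of*

$$
V_t(h)=t^{-1}\big[\Pi(u+h+t(w+\eta))-\Pi(u+h)\big]-w.
$$

*Moreover, $V_t(h)=0$ if and only if $v=u+h$ satisfies*

$$
(\Pi v+tw,\ \nu(v)+t\eta)\in\operatorname{gph}N_Y.\tag{A.1}
$$

*Proof.* Abbreviate $D(v)=D(v,w,\eta)$. By the mean value theorem, $V_t(h)$ lies in the convex hull of the sets $D(v')$ with $v'$ on the segment from $u+h$ to $u+h+t(w+\eta)$. In particular, $V_t(h)\in D(u)\subset L(u)^\perp$.

Cover $u+\partial B$ by finitely many open sets on which $D(\cdot)\subset D(v_i)$, where $v_i\in u+\partial B$. For small $t$ and $h\in\partial B$, the segment lies in one of these sets. Then $V_t(h)$ and $D(u+h)$ lie in a common convex set that misses $0$. The linear homotopy proves the first claim. The second follows from the characterization of the projection. ∎

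The map $V_t$ is the reduced gradient of the value-function penalty of [9, 15], with $\rho=1/t$, for $f=\langle w+\eta,y\rangle-\langle w,\lambda\rangle$ and $g=\frac12\|z-\lambda\|^2$. So the index is a signed count of stationary points of that penalty.

**Proof of Proposition 2.6.** (1) The weak pairs over a cell $\sigma$ form a subspace $W_\sigma$ of dimension $2n-\dim\sigma$. The degenerate ones form the union of the $W_\tau$ with $\bar\tau\supsetneq\bar\sigma$. It suffices to take $\dim\tau=\dim\sigma+1$, so this is a finite union of hyperplanes of $W_\sigma$. By homotopy invariance, the index is constant on the product of $\sigma$ with each complementary chamber. Taking closures gives the stated decomposition.

A nondegenerate triple over $\sigma$ lies in no set $\bar\tau\times W_\tau$ with $\tau\ne\sigma$, and in the closure of no other chamber. This gives the membership criterion.

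(2) Take a nondegenerate triple with $m\ne0$. By Lemma A.1, (A.1) has a solution near $u$. Let $(s,\mu)$ be slacks and multipliers for $(\Pi v,\nu(v))$, and let $(s',\mu')$ be slacks and multipliers for the pair in (A.1). Both multipliers are supported on constraints active at $\Pi u$. For $\xi=(\mu'-\mu)/t$, we have $\eta=G^T\xi$ and

$$
t^2\xi_i\langle G_i,w\rangle=(\mu_i'-\mu_i)(s_i-s_i')=\mu_i's_i+\mu_is_i'\ge0.
$$

Since $\Sigma^C$ is closed, $\Sigma^p\subset\Sigma^C$. This gives (R2), and (R1) is clear. A triple of a product is nondegenerate exactly when both blocks are, and then the indices multiply. This gives (R3).

Limiting normals are limits of proximal normals. To prove $\Sigma^{\lim}\subset\Sigma^p$, we may therefore assume, after scaling, that $(\Pi u,\nu(u))$ is the unique nearest point of $\operatorname{gph}N_Y$ to $z=(\Pi u+\eta,\nu(u)-w)$. By the dimension count in (1), the points $z$ arising from degenerate weak triples lie in finitely many proper affine subspaces. Proximal normals give weak triples. Perturbing $z$ and using closedness, we may thus assume that the triple is nondegenerate.

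The function $\psi_{w,\eta}$ is piecewise affine, so the proximal normal inequality makes $u$ a local maximizer. It is strict on $u+L(u)^\perp$, since another nearby maximizer would give a weak triple. For small $h\neq 0$ in $L(u)^\perp$ and $d\in D(u+h,w,\eta)$, formula (2.1) gives

$$\langle d,h\rangle=\psi_{w,\eta}(u+h)-\psi_{w,\eta}(u)<0.$$

Hence $m=\pm1$, and the triple lies in $\Sigma^p$.

(3) Take a triple in $\Sigma^C_Y$. Let $I_0$ be the set of active constraints with zero lower-level multiplier. By LICQ and closedness, we may assume that $\xi_i\langle G_i,w\rangle>0$ for all $i\in I_0$. Leaving the cell makes a slack or a multiplier positive for some $i\in I_0$. Weakness there would force $\xi_i=0$ or $\langle G_i,w\rangle=0$. So the triple is nondegenerate.

Modulo $L(u)$, the points near $u$ are parametrized by the nonnegative complementary pairs $(s_i,\mu_i)$, $i\in I_0$. Condition (A.1) says that $(s_i-t\langle G_i,w\rangle,\ \mu_i+t\xi_i)$ is also such a pair. The unique solution is

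$$
(s_i,\mu_i)=\begin{cases}(t\langle G_i,w\rangle,\,0),&\xi_i>0,\\(0,\,-t\xi_i),&\xi_i<0.\end{cases}
$$

Both pairs are strictly complementary, so $V_t$ is affine near its unique zero. Thus $m=\pm1$. ∎

**Proof of Proposition 2.7.** Put $d=k+1$. After translating a vertex to the origin, the ball coincides locally with

$$K=\{(z,\tau)\in\mathbb R^d\times\mathbb R:\|z\|_1\le\tau\}.$$

Take $u=0$, $w=(-\mathbf 1,d-3)$ and $\eta=(-c,0)$, where $c=(2,1,\dots,1)$. Here $L(u)=\{0\}$, so the triple is weak.

The one-dimensional cells at $0$ are the rays $(\pm e_i,1)$ of $K$ and the rays $(s,-1)$, $s\in\{\pm1\}^d$, of its polar. On the former, $\eta$ takes the values $\mp c_i$. On the latter, $w$ takes the odd values $3-2\#\{i:s_i=1\}$. So the triple is nondegenerate.

By homogeneity, it suffices to solve (A.1) for $K$ with $t=1$. Write $\Pi v=(z,\tau)$ and $\nu(v)=(\pi,-\mu)$. Since $\|\pi\|_\infty\le\mu$ and $\|\pi-c\|_\infty\le\mu$, we have $\mu\ge1$. Both primal points therefore lie on the boundary of $K$, and (A.1) becomes

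$$
\pi_i\in\mu\,\partial|\cdot|(z_i),\qquad\pi_i-c_i\in\mu\,\partial|\cdot|(z_i-1),\qquad\|z-\mathbf 1\|_1-\|z\|_1=d-3.
$$

As $c_i>0$, we get $0\le z_i\le1$, and then $\sum_iz_i=\frac32$. A fractional coordinate requires $c_i=2\mu$, so $i=1$ and $\mu=1$. Thus $z_1=\frac12$, exactly one other coordinate is $1$, and the rest are $0$. Each of these $k$ choices gives one solution, with $\pi_i=1$ on the support of $z$ and $\pi_i=0$ elsewhere.

At both points of each solution, the normal vector lies in the relative interior of the normal cone. So $V_1$ is affine near each of its $k$ isolated zeros, and each zero has degree $\pm1$. Permutations of the coordinates $2,\dots,d$ commute with $V_1$ and act transitively on the zeros. All the signs therefore agree, and $|m|=k$. ∎

## Appendix B. Proof of the result in Section 3

**Proof of Lemma 3.1.** The degree is stable under small uniform perturbations, and $\Sigma^p_Y$ is closed. It therefore suffices to treat a dense set of data. Take $e,w,\eta$ polynomial, and add generic constant vectors to them.

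Fix a cell $\sigma=\operatorname{ri}F+\operatorname{ri}E$, and let $P_F,P_E$ be the orthogonal projectors onto $\operatorname{lin}F$ and $\operatorname{lin}E$. On $\mathbb R^k\times\sigma$, the system

$$
e=0,\qquad P_F\eta-P_Ew=0\tag{B.1}
$$

has as many equations as unknowns. By Sard's theorem, for almost all constants its solutions are regular, and hence countable. The components of the constants that do not enter (B.1) translate $(w,\eta)$ freely in $W_\sigma$ without moving these solutions. By Fubini's theorem, for almost all constants every solution, on every cell, is regular and gives a nondegenerate triple.

Every zero $(s_0,u_0)$ of $\Phi$ solves (B.1) on its cell. Let $(w_0,\eta_0)$ be the values there, put $L=L(u_0)$, and write $u=u_0+l+h$ with $l\in L$ and $h\in L^\perp$. By (2.1), near this zero $\Phi$ has the three blocks

$$
e,\qquad P_F\eta-P_Ew,\qquad P_{L^\perp}D(u_0+h,w,\eta).
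$$

Deform the first two blocks by replacing $h$ with $th$, where $t$ goes from $1$ to $0$. In the third block, move $(w,\eta)$ linearly to $(w_0,\eta_0)$.

For small $h\ne0$, the sets $D(u_0+h,w_0,\eta_0)$ form a finite family of compact subsets of $L^\perp\setminus\{0\}$. So in a small neighborhood, the third block has no zero with $h\ne0$ during the deformation. When $h=0$, the first two blocks vanish only at $(s_0,u_0)$.

The zero is therefore isolated, and the product formula gives it local degree $\pm m(u_0,w_0,\eta_0)$. These finitely many local degrees add up to $\deg(\Phi,O)$, so one of them is not divisible by $p$. ∎

## Appendix C. Proofs of the results in Section 4

### C.1. Smoothing a multiplier

**Proof of Lemma 4.1.** If $L^\perp=\{0\}$, take $\varphi=a_r=0$ and $b_r=1$.

Otherwise, extend $\psi$ and the cells conically from a neighborhood of $0$ to all of $L^\perp$. Write $D_h$ and $L_h$ for the corresponding extensions of $D(u+h,w,\eta)$ and $L(u+h)\cap L^\perp$. By nondegeneracy and (2.1), for each $h\neq0$ there is $l\in L_h$ such that $\langle d,l\rangle=1$ for all $d\in D_h$. Cover the unit sphere by finitely many open neighborhoods of unit vectors $h_i$ on which $D_h\subset D_{h_i}$ and $L_h\supset L_{h_i}$. Let $l_i$ be the vector chosen for $h_i$.

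Let $\chi$ be a smooth probability density supported in the unit ball, and put

$$
\hat\psi(h)=\int\psi(h+\delta\|h\|z)\,\chi(z)\,dz.
$$

This function is positively homogeneous and smooth away from $0$, and $|\hat\psi-\psi|=O(\delta\|h\|)$. For small $\delta$, the ball of radius $\delta$ about any unit vector lies in one member of the cover. Differentiating under the integral, we find for each $h\ne0$ an $i$ such that

$$
l_i\in L_h,\qquad D_h\subset D_{h_i},\qquad\operatorname{dist}(\nabla\hat\psi(h),D_{h_i})=O(\delta).
$$

In particular, $\langle\nabla\hat\psi(h),l_i\rangle=1+O(\delta)$. A linear homotopy shows that $\nabla\hat\psi$ has degree $m$ on spheres about $0$.

Let $\vartheta$ be smooth, positive and nondecreasing on $(0,\infty)$. Then $\vartheta(\|h\|)\hat\psi(h)$ has a nonzero derivative along a vector of $L_h$ at every $h\ne0$. Indeed, use the vector $h$ if $\hat\psi(h)\ne0$, and use $l_i$ otherwise. Hence

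$$\varphi(h)=e^{-1/\|h\|^2}\hat\psi(h)$$

is smooth and has $0$ as its only critical point. Interpolating $\vartheta$ linearly to $1$ shows that its degree is $m$.

Choose such a function $\vartheta_r$ that is constant on $(0,r/2]$ and equals $e^{-1/t^2}$ for $t\ge r$. Put

$$
b_r=\vartheta_r(\|h\|)\,\beta(4h/r),\qquad a_r=\big(\vartheta_r(\|h\|)-b_r\big)\hat\psi-\varphi.
$$

Then

$$\varphi+a_r+b_r\psi=\vartheta_r(\|h\|)\big[\hat\psi+\beta(4h/r)(\psi-\hat\psi)\big].$$

Properties (2) and (3) are immediate. For $\|h\|\ge r/2$, property (1) was just proved. For $0<\|h\|<r/2$, the factor $\vartheta_r$ is constant, and the bracket has derivative $1+O(\delta)$ along $l_i$, uniformly in $r$. One small $\delta$ therefore works for all $r$. ∎

### C.2. Functions with prescribed critical points

We use three classical results, for $n\ge2$.

- **Birth of a pair** [16, Lemma 8.2]. For $0\le k<n$, the function $s_1$ on $\mathbb R^n$ can be changed on a compact set so that it has exactly two critical points. They are nondegenerate, with Morse indices $k,k+1$ and values $a<b$. By affine rescaling, any $a<b$ can be prescribed.
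- **Disc theorem** [7, Chapter 8]. Two orientation-preserving embeddings of a finite disjoint union of closed $n$-discs in $\mathbb R^n$ differ by a compactly supported diffeomorphism.
- **Hopf's extension theorem** [7, Chapter 5]. A map from the boundary of a compact connected oriented $n$-manifold to $S^{n-1}$ extends to the manifold if its total degree is zero.

We also use the following observation. For an indefinite form $q=\|\zeta_+\|^2-\|\zeta_-\|^2$, the map

$$
\zeta\mapsto\Big(q(\zeta),\ \|\zeta_+\|\|\zeta_-\|,\ \frac{\zeta_+}{\|\zeta_+\|},\ \frac{\zeta_-}{\|\zeta_-\|}\Big)\tag{C.1}
$$

is a diffeomorphism from $\{\zeta_+\ne0,\ \zeta_-\ne0\}$ onto the product of $\mathbb R\times(0,\infty)$ with two spheres.

**Proof of Lemma 4.2.** Call a critical point *good* if it is isolated and has the form (4.1). Adding a nondegenerate quadratic form in new variables preserves goodness and can multiply the degree by either sign. By Bézout's identity, for some $n\ge3$ there are therefore good germs $\phi_i$ at distinct points $o_i\in\mathbb R^n$ whose degrees add up to $1$.

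The plan is to extend these germs to a function $\Theta$ with additional Morse critical points, and then to use $2n$ new variables to turn the additional points into good ones.

*Step 1: the base function.* Let $Q$ be a nondegenerate quadratic form of Morse index $2$ on $\mathbb R^n$. Choose a smooth function $\Theta$ that equals $\phi_i$ near $o_i$, equals $Q$ outside a compact set, and whose other critical points are nondegenerate. Call these other points *bad*. Since $\nabla Q$ has degree $1$, there are equally many bad points of even and of odd Morse index.

The *type* of a bad point is the pair consisting of its Morse index and its value. Call two types *adjacent* if they are $(k,a)$ and $(k+1,b)$ with $a<b$. Any two types with the same Morse index have a common neighbor, so the graph of types is connected. It is bipartite according to the parity of $k$.

Pair each even bad point with an odd one, and join their types by a path $t_0,\dots,t_{2l+1}$. By (C.1), far from the origin there are arbitrarily many disjoint tubes diffeomorphic to $\mathbb R\times\mathbb R^{n-1}$ on which $\Theta$ is the first coordinate. In these tubes, create pairs of types $(t_1,t_2),\dots,(t_{2l-1},t_{2l})$. All bad points of the modified $\Theta$ can now be matched in adjacent pairs, namely $(t_0,t_1),\dots,(t_{2l},t_{2l+1})$.

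Next, start from the function $s_1$ and create one pair for each matched pair, with the same types. By the Morse lemma and the disc theorem, composing with a compactly supported diffeomorphism makes these germs agree with the bad germs of $\Theta$. Morse charts can be given either orientation by a reflection. We obtain a smooth function $\Theta^\sharp$ such that:

- $\Theta^\sharp=s_1$ outside a compact set;
- the critical points of $\Theta^\sharp$ are exactly the bad points;
- $\Theta^\sharp=\Theta$ on a bounded open neighborhood $O$ of the bad points.

Let $\omega$ be a smooth cutoff that is compactly supported in $O$ and equals $1$ near the bad points.

*Step 2: the fiber function.* By Hopf's theorem, there is a smooth vector field $V$ on $\mathbb R^n$ that equals $\nabla\phi_i$ near $o_i$, equals the identity outside a compact set, and has no other zeros. Write $\zeta=(v,z)\in\mathbb R^n\times\mathbb R^n$ and $q(\zeta)=\langle v,z\rangle$. For large $R_0$, put

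$$
\phi(\zeta)=\beta(\zeta/R_0)\Big\langle\int_0^1V(v+tz)\,dt-v,\ z\Big\rangle,\qquad S=q+\phi.
$$

The function $\phi$ has compact support and vanishes on $\{z=0\}$. Moreover, $\nabla_zS(v,0)=V(v)$. So the only critical points of $S$ on $\{z=0\}$ are the points $(o_i,0)$. Near these points,

$$
S=\phi_i(v+z)-\phi_i(v),\tag{C.2}
$$

so they are good, as is seen in the coordinates $(v+z,v)$. The remaining critical points of $S$ form a compact set $Z\subset\{z\ne0\}$.

Let $\gamma(\zeta)\in[0,1]$ be smooth, compactly supported in $\{z\ne0\}$, and equal to $1$ near $Z$. Then $\nabla S$ is bounded away from zero on $\{0<\gamma<1\}$.

*Step 3: choice of constants.* We choose $\epsilon,\delta,\ell,\kappa$ in this order. Take $\epsilon>0$ so small that

$$
\nabla S+\epsilon\big(s_1-\Theta^\sharp(s)\big)\nabla\gamma\ne0\qquad\text{on }\{0<\gamma<1\},\text{ for all }s.\tag{C.3}
$$

Put $\phi^\delta=\beta(z/\delta)\phi$. Since $\phi$ vanishes on $\{z=0\}$, we have $\sup|\phi^\delta|=O(\delta)$. Take $\delta$ so small that $\phi^\delta=0$ near $\operatorname{supp}\gamma$ and

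$$
\sup|\phi^\delta|\cdot\|\nabla\omega\|<\epsilon\|\nabla\Theta\|\qquad\text{wherever }\nabla\omega\ne0.\tag{C.4}
$$

Take $\ell$ so large that $\{\|s\|<\ell\}$ contains $O$ and $\operatorname{supp}(s_1-\Theta^\sharp)$, and

$$
\ell^{-1}\sup|\phi|\cdot\sup\|\nabla\beta\|<\epsilon.\tag{C.5}
$$

The functions $\phi-\phi^\delta$ and $\gamma$ are compactly supported in $\{z\ne0\}$. For small $\kappa>0$, their supports therefore lie in

$$\Omega=\{z\ne\kappa v,\ z\ne-\kappa v\}.$$

Since $4\kappa q=\|z+\kappa v\|^2-\|z-\kappa v\|^2$, translation of the first coordinate in (C.1) defines a flow $T_t$ on $\Omega$ with $q\circ T_t=q+t$.

*Step 4: assembly.* Define

$$
\Psi(s,\zeta)=\big(s,\ T_{\epsilon(\Theta(s)-\Theta^\sharp(s))}\zeta\big),\qquad A(s,\zeta)=\beta(s/\ell)(\phi-\phi^\delta)(\zeta)+\epsilon\gamma(\zeta)\big(s_1-\Theta^\sharp(s)\big).
$$

The map $\Psi$ is a diffeomorphism of $\mathbb R^n\times\Omega$, and $A$ has compact support in this set. Thus $A\circ\Psi$ extends smoothly by zero. Put

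$$
\Xi(s,\zeta)=\epsilon\Theta(s)+q(\zeta)+A\circ\Psi(s,\zeta)+\omega(s)\phi^\delta(\zeta).
$$

We determine its critical points in three cases.

**Case 1: $s\in O$.** Here $\Psi$ is the identity, and

$$
\Xi=S-(1-\omega)\phi^\delta+\epsilon\big[(1-\gamma)\Theta+\gamma s_1\big].
$$

If $0<\gamma<1$, then $\nabla_\zeta\Xi\ne0$ by (C.3). If $\gamma=1$, then $\partial_{s_1}\Xi=\epsilon$. If $\gamma=0$, then

$$\nabla_s\Xi=\epsilon\nabla\Theta+\phi^\delta\nabla\omega,$$

which by (C.4) vanishes only when $s$ is bad. In that case $\nabla_\zeta\Xi=\nabla S$ and $\zeta\notin Z$, so a critical point has $\zeta=(o_i,0)$. Near it, $\Xi=S+\epsilon\Theta$. By (C.2), the point is good.

**Case 2: $s\notin O$ and $\zeta\in\Omega$.** Locally,

$$
\Xi\circ\Psi^{-1}=q+\beta(s/\ell)(\phi-\phi^\delta)+\epsilon\big[(1-\gamma)\Theta^\sharp+\gamma s_1\big].
$$

If $\|s\|\ge\ell$, the $s_1$-derivative is positive by (C.5). If $\|s\|<\ell$ and $0<\gamma<1$, the $\zeta$-gradient is nonzero by (C.3). Otherwise the $s$-gradient is $\epsilon\nabla\Theta^\sharp$ or $\epsilon\nabla s_1$, and both are nonzero. This case has no critical points.

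**Case 3: $s\notin O$ and $\zeta\notin\Omega$.** Locally $\Xi=\epsilon\Theta+q$. The critical points have $s=o_i$ and $\zeta=0$, and they are good.

Finally, $\Xi=\epsilon\Theta+q$ outside a compact set. For large $\ell'$, subtract

$$\epsilon\big(1-\beta(\zeta/\ell')\big)(\Theta-Q)(s)$$

from $\Xi$. This changes $\Xi$ only where $\|\zeta\|\ge\ell'$. There the new $\zeta$-gradient is $\nabla q+O(1/\ell')\ne0$. The resulting function has the same critical germs and equals $\epsilon Q+q$ outside a compact set. ∎
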